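\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A rational matrix equation can be accelerated near a scalar solution
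if and only if it reduces to stable subspace problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a system $F(X,A)=Q$ of rational matrix equations, with independent
coefficient matrices $A$ and right-hand sides $Q$, near a scalar solution at
which the Jacobian is nonsingular. We count the matrix products and inversions
needed for accuracy $\eps$, in exact arithmetic and uniformly in the order of
the matrices. If any method needs only $o(\log(1/\eps))$ of them, we prove that
the solution is given exactly by rational operations and finitely many stable
deflating subspaces of block pencils. A fixed number of runs of the
AB-algorithm then solves the equation in $O(\log\log(1/\eps))$ operations. The
optimal count is always $O(1)$, $\Theta(\log\log(1/\eps))$ or
$\Theta(\log(1/\eps))$, according as a growth function of the linearized
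equation is bounded, unbounded but polynomially bounded, or exponential.
\end{abstract}

\section{Introduction}

We begin with notation. The norm $\|\cdot\|$ is the spectral norm, and the norm
of a tuple is the largest norm of its members. For a word $w$ of length $|w|$
and a tuple $W$, $w(W)$ is the corresponding product of matrices. The letter $C$
denotes constants greater than $1$ that may change from line to line and do not
depend on $n$, $k$ or $\eps$. All algebras are over $\C$ and have an identity.

Given tuples $A=(A_1,\dots,A_q)$ and $Q=(Q_1,\dots,Q_p)$ of $n\times n$
matrices, we seek $X=(X_1,\dots,X_p)$ such that
\begin{equation}\label{eq:main}
F(X,A)=Q.
\end{equation}
Here $F$ consists of $p$ expressions built from $Z=(X,A)$ and complex scalars by
sums, products and inverses. We assume that
\begin{equation}\label{eq:hyp}
F\text{ is defined at }Z=0,\quad F(0)=0,\quad
J:=\frac{\partial F}{\partial X}(0)\in\C^{p\times p}\text{ is nonsingular}.
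\end{equation}
Any other base point made of scalar multiples of $I_n$ is moved to $0$ by a
shift. For small $r>0$ and $\|A\|,\|Q\|\le r$, the map
$X\mapsto X-J^{-1}(F(X,A)-Q)$ is a contraction on a ball about $0$, with radius
and contraction factor independent of $n$. Its fixed point is the solution we
consider. Let $\mathcal{C}(\eps)$ be the least number of products and
inversions of $n\times n$ matrices in a straight-line program that computes $X$
within $\eps$ for all $n$ and all such inputs. Linear combinations are free.
The contraction gives $\mathcal{C}(\eps)=O(\log(1/\eps))$.

Stein, Riccati and unilateral polynomial equations can be solved much faster.
Each of them asks for the stable deflating subspace of a block pencil, which
doubling algorithms compute with quadratic convergence
\cite{BIM,HLL,Poloni,LLXLL}. Lin and Chiang \cite{LC16} introduced the
AB-algorithm for a general regular pencil, accelerated it to any order by a
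discrete flow property, and asked how the acceleration could be applied to
other matrix equations. In \cite{LC18} they gave a sufficient condition, the
associativity of the iteration. For stochastic Riccati equations, Guo and Liang
\cite{GL} found a doubling iteration whose matrices grow at every step. All
these works start from a structure already found in the equation. They leave
open whether an equation can be accelerated for some other reason.

We show that, in the setting above, it cannot. A \emph{stable subspace step}
takes a square block pencil $\bA-\lambda\bB$ whose blocks have already been
computed. At the input $A=Q=0$, the pencil must be regular and have no
eigenvalue on the unit circle. The step returns the blocks of the spectral
projector onto the stable right deflating subspace. A \emph{tower of height
$h$} is a formula, independent of $n$, made of $h$ such steps and of rational
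operations that are defined at the zero input.

The existence of a tower can be read from the linearized equation. For small
tuples $V,W$ of values of $Z$, and a block column $E$ of $p$ matrices, define
$L_{V,W}$ by
\begin{equation}\label{eq:L}
F\left(\bb V&(E,0)\\0&W\eb\right)=\bb F(V)&L_{V,W}(E)\\0&F(W)\eb .
\end{equation}
Thus $L_{Z,Z}$ is the operator inverted in a Newton step. Expansion in $W$
gives
\[
L_{V,W}^{-1}(\Gamma)=\sum_w c_w(V)\,\Gamma\, w(W),
\]
where each $c_w$ is a $p\times p$ matrix of noncommutative rational functions.
Put $\gamma(k)=\dim_\C\operatorname{span}\{c_w:|w|\le k\}$.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and fix a sufficiently small $r>0$. Exactly one of the
following holds.
\begin{enumerate}
\item[\rm(i)] $\gamma$ is bounded. Then $X$ is a rational function of $(A,Q)$,
and $\mathcal{C}(\eps)=O(1)$.
\item[\rm(ii)] $\gamma$ is unbounded and polynomially bounded. Then $X$ is
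given exactly by a tower, and $\mathcal{C}(\eps)=\Theta(\log\log(1/\eps))$. The
upper bound is attained by applying the AB-algorithm to each step.
\item[\rm(iii)] $\gamma$ grows exponentially. Then no tower gives $X$, and
$\mathcal{C}(\eps)=\Theta(\log(1/\eps))$.
\end{enumerate}
In particular, $\mathcal{C}(\eps)=o(\log(1/\eps))$ if and only if $X$ is given
by a tower.
\end{Theorem}

The main difficulty is to find the pencils. Solving each Newton step by
doubling would cost $O((\log\log(1/\eps))^2)$ operations, and would give no
exact formula for the nonlinear equation. We construct the pencils from the
tensors $1\otimes X_i-X_i\otimes1$, taken over the algebra of everything
computed so far. These tensors satisfy the linearized equation, and we show
that any Stein relation among them comes from a deflating subspace.

Several ideas are borrowed. The tensor square is the classical tool of descent
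for ring extensions \cite{Sweedler}, and Lemma~\ref{lem:free} is a form of
Cohn's weak algorithm \cite{Cohn}. Rank arguments for noncommutative lower
bounds go back to Nisan \cite{Nisan}; see \cite{Raz,SW} for recent bounds on
the exact computation of polynomials. Towers of iterations for scalar
polynomials were studied by Doyle and McMullen \cite{DM}.

The paper has the following plan. Section~2 studies towers and constructs the
pencils. Section~3 determines the possible growth of the linearized equation.
Section~4 proves Theorem~\ref{thm:main}, Section~5 applies it, and Section~6
contains concluding remarks.

\section{Towers and Their Corresponding Properties}

For the pencil of a stable subspace step, set
\begin{equation}\label{eq:M}
M=(\bB-\bA)^{-1}(\bB+\bA),\qquad \Pi=\tfrac12(I+\sign M).
\end{equation}
The map $\lambda\mapsto(1+\lambda)/(1-\lambda)$ takes the unit disk to the
right half plane, so $\Pi$ is the required projector. It is computed by the
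accelerated AB-algorithm of order two \cite{LC16}.

\begin{Algorithm}\label{alg}
{\rm(One stable subspace step)}
\begin{enumerate}
\item Set $(\bA_0,\bB_0)=(\bA,\bB)$.
\item For $k=0,1,\dots$, compute
\[
\bA_{k+1}=\bA_k(\bA_k+\bB_k)^{-1}\bA_k,\qquad
\bB_{k+1}=\bB_k(\bA_k+\bB_k)^{-1}\bB_k .
\]
\item Return $(\bB-\bA)^{-1}\bB_k$ as an approximation of $\Pi$.
\end{enumerate}
\end{Algorithm}

\begin{Lemma}\label{lem:cost}
On a sufficiently small ball, a fixed tower can be evaluated within $\eps$,
uniformly in $n$, by $O(\log\log(1/\eps))$ products and inversions.
\end{Lemma}

\begin{proof}
By induction, $\bB_k-\bA_k=\bB-\bA$, and $M_k=(\bB-\bA)^{-1}(\bA_k+\bB_k)$
satisfies $M_{k+1}=(M_k+M_k^{-1})/2$. This is Newton's sign iteration
\cite{Roberts}, and the output is $(I+M_k)/2$.

Let $M(0)\otimes I_n$ be the value of $M$ at the zero input. Fix a contour
around the spectrum of $M(0)$ such that it and its interior avoid the imaginary
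axis. On a small ball, the resolvent of $M$ is bounded on this contour,
uniformly in $n$. The scalar Newton iterates converge quadratically on the
contour. Cauchy's formula therefore gives
$\|M_k-\sign M\|\le C\theta^{2^k}$ with $\theta<1$. It also shows that $M_k$
and $\sign M$ are Lipschitz functions of $M$, uniformly in $k$ and $n$.

The matrices $M_k(0)^{-1}$ are bounded. Hence every matrix to be inverted is
close to the identity after multiplication by a matrix of scalar blocks, and
block elimination inverts it in $O(1)$ operations. Finally, the tower has
finitely many stages, each uniformly Lipschitz, so the errors of its steps are
amplified by at most a constant.
\end{proof}

We now describe towers algebraically. Let $\cO$ be the algebra of formal power
series in the noncommuting letters $y=(A,Q)$. Each $f\in\cO$ can be written
uniquely as
\[
f=f(0)+\sum_jy_j\,\partial_jf=f(0)+\sum_j(\partial_j'f)\,y_j .
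\]
We have
\begin{equation}\label{eq:quot}
\partial_j(fg)=(\partial_jf)g+f(0)\partial_jg,\qquad
\partial_j(f^{-1})=-f(0)^{-1}(\partial_jf)f^{-1},
\end{equation}
and symmetric rules hold for $\partial'_j$.

Call a subalgebra $\cS\subset\cO$ \emph{admissible} if it contains the letters,
contains the inverse of each of its elements with nonzero constant term, and is
closed under all $\partial_j$ and $\partial_j'$. A square matrix over $\cS$
with nonsingular constant term is then invertible over $\cS$. By
\eqref{eq:quot}, the algebra $\cS_0$ of rational series is admissible.

Let $\bA-\lambda\bB$ be a square pencil over $\cS$ whose constant term is
regular and has no eigenvalue on the unit circle. Then \eqref{eq:M} defines
$\Pi$ over $\cO$, by expanding the resolvent in Cauchy's formula about $M(0)$.
The \emph{elementary extension} $\cS'$ is the smallest subalgebra that contains
$\cS$, the entries of $\Pi$, and the inverses of its own elements with nonzero
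constant term. After $h$ elementary extensions of $\cS_0$, any finitely many
elements are the Taylor series of the outputs of a tower of height at most $h$.

\begin{Lemma}\label{lem:adm}
An elementary extension of an admissible algebra is admissible.
\end{Lemma}

\begin{proof}
Put $N=M\sign M$. Then $N^2=M^2$, and the spectrum of $N(0)$ lies in the open
right half plane. By \eqref{eq:quot},
\[
(\partial_jN)N+N(0)\,\partial_jN=\partial_j(M^2).
\]
Since $N(0)$ has scalar entries, this says that the row of entries of
$\partial_jN$, multiplied by a square matrix over $\cS'$, is a row over $\cS$.
The constant term of that matrix represents the nonsingular operator
$E\mapsto EN(0)+N(0)E$. Hence $\partial_jN$ has entries in $\cS'$. As
$\sign M=M^{-1}N$, the rules \eqref{eq:quot} show that $\cS'$ is closed under
$\partial_j$. The argument for $\partial_j'$ is symmetric.
\end{proof}

\begin{Lemma}\label{lem:free}
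Let $\cS$ be admissible, and let $V$ be a matrix over $\cO$ with $N$ rows and
possibly infinitely many columns. Put
$\mathcal{N}=\{x\in\cS^{1\times N}:xV=0\}$. Any elements of $\mathcal N$ whose
constant terms form a basis of $\mathcal{N}(0)=\{x(0):x\in\mathcal N\}$ form a
basis of the left $\cS$-module $\mathcal N$. Moreover,
\begin{equation}\label{eq:red}
V=G\bb V'\\0\eb ,
\end{equation}
where $G$ is invertible over $\cS$, and $V'$ has $N-\dim\mathcal N(0)$ rows,
which are left linearly independent over $\cS$. The symmetric statements hold
for columns.
\end{Lemma}

\begin{proof}
Let $K_1$ have the chosen elements as rows. Choose constant rows $K_2$ so that
$G^{-1}:=\bb K_2\\K_1\eb$ has nonsingular constant term, and put $V'=K_2V$.
Suppose that $xV'=0$ with $x$ over $\cS$. Then $x(0)K_2\in\mathcal N(0)$, which
forces $x(0)=0$. Hence $\sum_jy_j(\partial_jx)V'=0$, and so
$(\partial_jx)V'=0$ for every $j$. Repeating the argument shows that all
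coefficients of $x$ vanish. Both assertions follow.
\end{proof}

We work in the $\cO$-bimodule $\cO\otimes_\cS\cO$. For
$U\in\cO^{a\times h}$ and $V\in\cO^{h\times b}$, write $U\otimes V$ for the
$a\times b$ matrix with entries $\sum_lU_{il}\otimes V_{lj}$. This is not a
Kronecker product. It satisfies $UK\otimes V=U\otimes KV$ for $K$ over $\cS$,
and every matrix over $\cO\otimes_\cS\cO$ has this form. The map
\[
\nabla f=1\otimes f-f\otimes1
\]
is a derivation from $\cO$ to $\cO\otimes_\cS\cO$ that vanishes on $\cS$.

\begin{Corollary}\label{cor:flat}
Let $\cS$ be admissible.
\begin{enumerate}
\item[\rm(a)] If $U\otimes V=0$ and the rows of $V$ are left independent over
$\cS$, then $U=0$.
\item[\rm(b)] If $\nabla f=0$, then $f\in\cS$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By Lemma~\ref{lem:free}, every finitely generated right $\cS$-submodule of
$\cO$ is free. So $\cO$ is a flat right $\cS$-module. Tensoring the injection
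$\cS^{1\times h}\to\cO^{1\times b}$, $x\mapsto xV$, with $\cO$ proves (a).

For (b), note that $\nabla f=\bb-f&1\eb\otimes\bb1\\f\eb$. By (a), the elements
$1$ and $f$ are dependent. By Lemma~\ref{lem:free}, there is a relation
$x_0+x_1f=0$ with $(x_0(0),x_1(0))\ne0$. Then $x_1(0)\ne0$, and
$f=-x_1^{-1}x_0\in\cS$.
\end{proof}

To prove that a series is given by a tower, it is therefore enough to make its
image under $\nabla$ vanish. The next theorem is the central step. Note that
the coefficients $t$ and $s$ need not belong to $\cS$.

\begin{Theorem}\label{thm:key}
Let $\cS$ be admissible, and let $\xi$ be a matrix over $\cO\otimes_\cS\cO$.
Suppose that
\begin{equation}\label{eq:stein}
\xi=t\,\xi\,s,
\end{equation}
where $t,s$ are square matrices over $\cO$ and $s(0)=0$. Then $\cS$ has an
elementary extension $\cS'$ such that $\xi$ maps to zero over
$\cO\otimes_{\cS'}\cO$.
\end{Theorem}

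\begin{proof}
We may assume that $\xi\neq0$. Write $\xi=U\otimes V$ with the number $h$ of
rows of $V$ as small as possible. The proof has three parts.

\emph{Part 1. For every $k$, the left $\cS$-module generated by the rows of
$V,Vs,\dots,Vs^k$ has $h$ generators.} Apply Lemma~\ref{lem:free} to write
\[
\bb V\\Vs\eb=G\bb V'\\0\eb ,
\]
where $V'$ has $h'$ independent rows. Relation \eqref{eq:stein} reads
$\bb U&-tU\eb\otimes\bb V\\Vs\eb=0$. By Corollary~\ref{cor:flat}(a),
\[
\bb U&-tU\eb G=\bb0&U'\eb ,
\]
where $U'$ has $2h-h'$ columns. Thus $U=U'K$ for some $K$ over $\cS$, and
$\xi=U'\otimes KV$. Minimality gives $2h-h'\ge h$. Also $V=K'V'$ for some $K'$
over $\cS$, so $\xi=UK'\otimes V'$ and $h'\ge h$. Hence $h'=h$, and $V'$ occurs
in another minimal representation of $\xi$. Its rows generate the same module
as those of $V$ and $Vs$. The claim follows by induction.

\emph{Part 2. Construction of the pencil.} The $h(h+1)$ rows of
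$V,Vs,\dots,Vs^h$ generate a free module, whose rank is at most $h$ by Part~1.
By Lemma~\ref{lem:free}, the constant terms of the relations
$\sum_{i=0}^hx_iVs^i=0$, $x_i\in\cS^{1\times h}$, form a complex vector space of
dimension at least $h^2$. Regard them as polynomial rows
$\sum_ix_i(0)\lambda^i$. If their rank over $\C(\lambda)$ were at most $h-1$,
they would be determined by $h-1$ of their coordinates. The dimension would
then be at most $(h-1)(h+1)<h^2$. Hence there are $P_i\in\cS^{h\times h}$ with
\[
\sum_{i=0}^hP_iVs^i=0,\qquad \det\sum_{i=0}^hP_i(0)\lambda^i\not\equiv0 .
\]
Choose $\varrho>0$ so that this determinant has no zero with
$0<|\lambda|\le\varrho$. Put
\[
\bA=\bb0&I&&\\&\ddots&\ddots&\\&&0&I\\-P_0&\cdots&\cdots&-P_{h-1}\eb,\quad
\bB=\varrho\diag(I,\dots,I,P_h),\quad
\bV=\bb V\\Vs\\\vdots\\Vs^{h-1}\eb .
\]
Then $\bA\bV=\bB\bV\Lambda$ with $\Lambda=s/\varrho$. The constant term of
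$\bA-\lambda\bB$ is regular, and its only possible eigenvalue in the closed
unit disk is $0$. Let $\cS'$ be the corresponding elementary extension.

\emph{Part 3. The tensor vanishes.} With $M$ and $\Pi$ as in \eqref{eq:M}, we
have
\[
M\bV=\bV M_\Lambda,\qquad M_\Lambda=(I-\Lambda)^{-1}(I+\Lambda).
\]
Since $M_\Lambda(0)=I$, it follows that $(\sign M)\bV=\bV$ and $\Pi\bV=\bV$. On
the range of $\Pi(0)$, the only eigenvalue of $M(0)$ is $1$. Therefore
\[
H=\varrho\,(M-I)(M\Pi+I)^{-1}\Pi
\]
is a matrix over $\cS'$, its constant term is nilpotent, and
\[
H\bV=\varrho\,\bV(M_\Lambda-I)(M_\Lambda+I)^{-1}=\bV s .
\]
Apply Lemma~\ref{lem:free} over $\cS'$ to write $\bV=G\bb V''\\0\eb$. The rows
of $V''$ are independent, so $G^{-1}HG$ is block upper triangular. Its leading
block $H_1$ satisfies $H_1V''=V''s$, and $H_1(0)$ is nilpotent. Over $\cS'$ we
can write $\xi=U''\otimes V''$. Then \eqref{eq:stein} and
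Corollary~\ref{cor:flat}(a) give $U''=tU''H_1$. Hence $U''=t^kU''H_1^k$ for all
$k$. The least degree of a term of $H_1^k$ tends to infinity, so $U''=0$.
\end{proof}

\begin{Remark}
For the Stein equation $X=Q+AXB$, we have $\nabla X=A(\nabla X)B$ over $\cS_0$,
with $V=\bb1\\X\eb$ and $s=B$. The relations among the rows of $V$ and $Vs$ are
\[
\bb B&0\\-Q&1\eb V=\bb1&0\\0&A\eb Vs .
\]
So the construction recovers the familiar pencil of this equation.
\end{Remark}

\section{The Linearized Equation and Its Growth}

Let $m=p+q$, and let $\cA$ be the algebra of rational series in letters
$z_1,\dots,z_m$ that stand for $Z=(X,A)$. The upper right block in
\eqref{eq:L} obeys the product and inverse rules of a derivation. Therefore
\begin{equation}\label{eq:ab}
L_{V,W}(E)=\sum_{i=0}^\kappa\alpha_i(V)E\beta_i(W),\qquad
\alpha_i\in\cA^{p\times p},\quad\beta_i\in\cA .
\end{equation}
Finitely many rational series lie in a finite-dimensional space that is closed
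under removal of the last letter \cite[Chapter 1]{BR}. We may thus assume that
$\beta_0=1$ and
\[
\beta_i=\sum_{j,l}a_{il}^{(j)}\beta_lz_j\quad(i\ge1),\qquad a_{il}^{(j)}\in\C.
\]
Then $\alpha_0(0)=J$. For a block column $Y=(Y_0,\dots,Y_\kappa)$, consider the
system
\begin{equation}\label{eq:rows}
\begin{aligned}
Y_0+\alpha_0(V)^{-1}\sum_{i\ge1}\alpha_i(V)\sum_{j,l}a_{il}^{(j)}Y_lW_j
&=\Gamma_0,\\
Y_i-\sum_{j,l}a_{il}^{(j)}Y_lW_j&=\Gamma_i\qquad(i\ge1).
\end{aligned}
\end{equation}
With $D=p(\kappa+1)$, it has the form
\begin{equation}\label{eq:H}
\cH(Y):=Y-\sum_{j=1}^mn_j(V)YW_j=\Gamma,\qquad n_j\in\cA^{D\times D}.
\end{equation}
Let $\cR$ be the algebra generated by $n_1,\dots,n_m$, and let $\cR_k$ be the
span of their products of length at most $k$.

\begin{Lemma}\label{lem:lin}
\begin{enumerate}
\item[\rm(a)] If $Y_i=E\beta_i(W)$ for all $i$, then
$\cH(Y)=(\alpha_0(V)^{-1}L_{V,W}(E),0,\dots,0)$.
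\item[\rm(b)] There are $\tau_{li}\in\cA$ such that, if $\cH(Y)=\Gamma$ and
$Y_i'=\sum_{l\ge1}\Gamma_l\tau_{li}(W)$, then
$Y_i=Y_0\beta_i(W)+Y_i'$ for $i\ge1$ and
\[
L_{V,W}(Y_0)=\alpha_0(V)\Gamma_0+\sum_{i\ge1}\alpha_i(V)(\Gamma_i-Y_i').
\]
\item[\rm(c)] $\gamma(k)\le\dim\cR_k\le C(\gamma(k)+1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is a substitution. For (b), the differences $Y_i-Y_0\beta_i(W)$,
$i\geq1$, satisfy the last $\kappa$ equations of \eqref{eq:rows} with $Y_0$
omitted. These are solved by inverting a matrix over $\cA$ with constant term
$I$, which defines $\tau_{li}$. The first equation of \eqref{eq:rows} then gives
the formula for $L_{V,W}(Y_0)$.

For (c), compare coefficients of words in $W$ in
\begin{equation}\label{eq:neu}
\cH^{-1}(\Gamma)=\sum_{l\ge0}\ \sum_{j_1,\dots,j_l}
(n_{j_1}\cdots n_{j_l})(V)\,\Gamma\,W_{j_l}\cdots W_{j_1}.
\end{equation}
By (a), $c_w\alpha_0$ is the leading block of a product of length $|w|$. By (b),
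every block of a product of length at most $k$ is a linear combination of $I_p$
and the $c_w\alpha_i$ with $|w|\le k$.
\end{proof}

Call $\cR$ \emph{tame} if it has ideals $I_1,\dots,I_\ell$ with
$I_1I_2\cdots I_\ell=0$ such that each $\cR/I_\nu$ is a finitely generated
module over $\C[t_\nu]$ for some central element $t_\nu$. If $\cR/I_\nu$ is
finite dimensional, we take $t_\nu=0$.

The opposite behavior will be described quantitatively. Fix $r'>0$. A
\emph{test family of size $N$ and length $k$} consists of the following data
for $u=1,\dots,N$: a tuple $V_u$ of norm at most $r'$, a unit row vector
$\varphi_u$, a unit column vector $\psi_u$, and a noncommutative polynomial
$\pi_u$. The degree of $\pi_u$ is at most $Ck$, the moduli of its coefficients
sum to at most $C^k$, and
\begin{equation}\label{eq:test}
\varphi_u\,\pi_v\bigl(n_1(V_u),\dots,n_m(V_u)\bigr)\,\psi_u=\delta_{uv}.
\end{equation}

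\begin{Theorem}\label{thm:alt}
For every sufficiently small $r'>0$, the following hold.
\begin{enumerate}
\item[\rm(a)] If $\cR$ is not tame, it has test families of size $2^k$ and
length $k$ for all $k$.
\item[\rm(b)] If $\cR$ is infinite dimensional, it has test families of size
$k$ and length $k$ for all $k$.
\end{enumerate}
\end{Theorem}

We prepare the proof by three lemmas. They use the free skew field
$\K\supset\cA$ \cite{Amitsur,KVV}. Its elements are the rational expressions
that are defined at some matrix tuple, two of them being identified if they
agree wherever both are defined. The domain of an expression is Zariski open in
each size. It contains every block triangular tuple whose diagonal blocks it
contains. In particular, finitely many expressions have a dense common domain
in all sizes divisible by a suitable integer. The word \emph{generic} refers to
a nonempty Zariski open set in such a size.

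Choose a maximal chain of $\cR$-invariant right subspaces of $\K^D$. It gives
$G\in GL_D(\K)$ such that $G^{-1}\cR G$ is block upper triangular. Let $I_\nu$
be the kernel of the map to the $\nu$th diagonal block. Then
$I_1\cdots I_\ell=0$, and $\cR/I_\nu$ has no invariant right subspace other
than $0$ and the whole space. In the three lemmas,
$\cB=\cR/I_\nu\subset\K^{b\times b}$ is a block that is infinite dimensional
over $\C$.

Let $\Omega_d$ be the set of tuples of size $d$ at which fixed expressions for
the entries of $G$, $G^{-1}$ and all $n_j$ are defined. Evaluation at
$V\in\Omega_d$ is a homomorphism on $\cB$, whose kernel we denote by $J_V$.
Call $V,V'$ \emph{disjoint} if some $e\in\cB$ has $e(V)=I$ and $e(V')=0$. By
polynomial interpolation, this holds exactly when some element of $\cB$ has
disjoint spectra at $V$ and $V'$. It is therefore a symmetric and Zariski open
condition.

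\begin{Lemma}\label{lem:ideal}
Every nonzero ideal $\mathcal I$ of $\cB$ contains a matrix invertible over
$\K$. Consequently $\cB$ is prime, and in some size generic pairs are disjoint.
\end{Lemma}

\begin{proof}
We adapt an argument of Flanders \cite{Flanders}. Let $e\in\mathcal I$ have
maximal rank $\rho$, and suppose that $\rho<b$. Choose $T\in\K^{b\times\rho}$
such that $eT$ has rank $\rho$. Suppose that $g\in\mathcal I$, $ev=0$ and
$gv\notin\operatorname{im}e$. Then $\bb eT&gv\eb$ has a left inverse, which
takes $\bb(e+\tau g)T&gv\eb$ to a matrix $I+\tau K$. This is invertible for all
but finitely many $\tau\in\C$, because eigenvectors for distinct central
eigenvalues are independent. Since $(e+\tau g)v=\tau gv$, the rank of
$e+\tau g$ exceeds $\rho$ for some $\tau$, a contradiction.

So the span of $\mathcal I\ker e$ lies in $\operatorname{im}e$. It is invariant
and proper, hence zero. Then $\{v:\mathcal Iv=0\}$ is invariant and nonzero,
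which forces $\mathcal I=0$. This proves the first assertion, and primeness
follows.

Any $J_{V'}$ has finite codimension, so it contains an invertible $g$. A tuple
$V$ with $g(V)$ invertible is disjoint from $V'$. Direct sums of copies of $V$
and of $V'$ give a disjoint pair of equal size.
\end{proof}

For $g\in\cB$, let $\delta g(V,V';x)$ be the upper right block of $g$ at
$\bb V&x\\0&V'\eb$. It is linear in $x$, and
\[
\delta(gh)=g(V)\,\delta h+\delta g\,h(V').
\]
For $V\in\Omega_d$, let $\Theta(V,V')\subset\C^{bd}$ be the sum of the ranges
of $\delta g(V,V';x)$ over all $x$ and all $g\in J_V\cap J_{V'}$.

\begin{Lemma}\label{lem:split}
If $\Theta(V,V')=0$ for all disjoint pairs, then $\cB$ is a finitely generated
module over $\C[t]$ for some central $t$.
\end{Lemma}

\begin{proof}
Fix a size $d$ in which generic pairs are disjoint. Let $\widehat V$ be block
upper triangular with pairwise disjoint diagonal blocks $V_1,\dots,V_k$. Then
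$V_1$ is disjoint from the trailing part of $\widehat V$, since a product of
separating elements is $I$ on the former and nilpotent on the latter. By the
hypothesis and induction, $J_{\widehat V}=\bigcap_iJ_{V_i}$.

Suppose that $g$ vanishes on $\Omega_d$. By continuity, it vanishes at every
block upper triangular tuple with diagonal blocks in $\Omega_d$. Let $V_0$ be a
direct sum of $N$ copies of a tuple in $\Omega_d$, and let $S_k$ be the
nilpotent Jordan block of order $k$. The value of $g$ at
$I_k\otimes V_0+S_k\otimes x$ contains the first $k$ Taylor coefficients of
$\tau\mapsto g(V_0+\tau x)$. Hence $g$ vanishes on $\Omega_{Nd}$ for every $N$,
and $g=0$. Thus $\cB$ embeds in the $bd\times bd$ matrices over the field of
rational functions on $\Omega_d$. In particular, it satisfies a polynomial
identity.

Next we show that commuting elements $t_1,t_2\in\cB$ are algebraically
dependent over $\C$. Their joint eigenvalues are pairs of algebraic functions
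on $\Omega_d$. If each pair is dependent, then $f(t_1,t_2)$ is nilpotent for
some polynomial $f\neq0$, and we are done. Otherwise, on some open ball there
is a holomorphic joint eigenvalue $\mu=(\mu_1,\mu_2)$ with independent
differentials, constant multiplicity and holomorphic spectral projector $P$.

Fix $x$. For $V,V'$ in this ball, put
\[
T_i(E)=t_i(V)E-Et_i(V'),\qquad D_i=P(V)\,\delta t_i(V,V';x)\,P(V').
\]
On matrices with $E=P(V)EP(V')$, the operators $T_1,T_2$ commute, and $T_i$ has
the single eigenvalue $\mu_i(V)-\mu_i(V')$. The equality
$\delta(t_1t_2)=\delta(t_2t_1)$ gives $T_1D_2=T_2D_1$. Hence $T_1^{-1}D_1$ and
$T_2^{-1}D_2$ agree where both exist. They define a holomorphic function
$\omega$ outside the submanifold $\mu(V)=\mu(V')$. This submanifold has
codimension two, so $\omega$ extends across it, and $T_1\omega=D_1$ everywhere.

At $V=V'$, the matrix $D_1$ is therefore a commutator and has trace zero. But
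$\delta t_1(V,V;x)$ is the derivative of $t_1$ in the direction $x$. So
$\tr D_1$ is the derivative of $\tr(Pt_1)$, which is a positive integer
multiple of $\mu_1$. As $x$ is arbitrary, $\mu_1$ is constant, a contradiction.

The center of $\cB$ thus has transcendence degree at most one. For a finitely
generated prime algebra with a polynomial identity, this degree equals the
Gelfand--Kirillov dimension \cite[Chapter 10]{KL}. A finitely generated prime
algebra of Gelfand--Kirillov dimension one is a finite module over its center
\cite{SmW}. The center is then finitely generated by the Artin--Tate lemma, and
Noether normalization gives $t$.
\end{proof}

\begin{Lemma}\label{lem:full}
If $\Theta(V_0,V')\ne0$ for some disjoint pair, then in some size $d$ generic
pairs are disjoint and have $\Theta=\C^{bd}$.
\end{Lemma}

\begin{proof}
Choose $g\in J_{V'}$ with $g(V_0)=I$. It is invertible at generic tuples, and
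hence over $\K$. Let $d'$ be the size of $V'$. For $h\in J_{V'}$ and a tuple
$\eta$ of rows in $\C^{1\times d'}$, let $h^\eta\in\K^{b\times bd'}$ be the
upper right block of $h$ at $\bb z&\eta\\0&V'\eb$. At a generic $V$, the
columns of $h^\eta(V)$ are those of the matrices $\delta h(V,V';v\eta)$, where
$v$ runs through the standard basis vectors. The tuples $v\eta$ span all
possible $x$.

Let $\cU\subset\K^b$ be the right span of the columns of all the matrices
\[
\theta_{h,\eta}=h^\eta-hg^{-1}g^\eta .
\]
Since $\theta_{fh,\eta}=f\theta_{h,\eta}$ for $f\in\cB$, the space $\cU$ is
invariant. If $\cU=0$, then $\delta h=h(V)g(V)^{-1}\delta g$ for generic $V$.
By continuity this holds at a direct sum of copies of $V_0$, which gives
$\Theta(V_0,V')=0$. Hence $\cU=\K^b$.

For generic $V$ of a suitable size $d$, the matrix $g(V)$ is therefore
invertible, and the ranges of finitely many $\theta_{h,\eta}(V)$ span
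$\C^{bd}$. Write $g(V)^{-1}=f(g(V))$ with a polynomial $f$. Then
$h-hf(g)g\in J_V\cap J_{V'}$, and
\[
\delta\bigl(h-hf(g)g\bigr)=\delta h-h(V)g(V)^{-1}\delta g .
\]
So $V,V'$ are disjoint and $\Theta(V,V')$ is the whole space. By taking direct
sums of copies, we may assume that $V$ and $V'$ have the same size.

It remains to pass to generic pairs. If $e(V)=I$ and $e(V')=0$, then
$\Theta(V,V')$ is spanned by the ranges of $\delta(eh(1-e))$, $h\in\cB$.
Indeed, these elements lie in $J_V\cap J_{V'}$, and
$\delta(eh(1-e))=\delta h$ when $h$ does. For nearby pairs, $e$ can be taken as
a polynomial in one fixed element, with coefficients that are regular rational
functions of the pair. A minor that is nonzero at our pair is therefore nonzero
generically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
(a) If $\cR$ is not tame, then by Lemma~\ref{lem:split} some block $\cB$
satisfies the hypothesis of Lemma~\ref{lem:full}. Choose $V^1,V^2,V^3\in\Omega_d$
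of norm at most $r'/2$ such that all ordered pairs of distinct members are
disjoint and have $\Theta=\C^{bd}$. Choose $e_i\in\cB$ with
$e_i(V^l)=\delta_{il}I$. Replacing $g\in J_{V^i}\cap J_{V^j}$ by $e_ige_j$
leaves $\delta g(V^i,V^j;x)$ unchanged. The new element vanishes at all three
tuples, and its $\delta$ vanishes at every other ordered pair.

For each $i\ne j$, fix finitely many pairs $(g,x)$ of this kind such that the
ranges of $\delta g(V^i,V^j;x)$ span $\C^{bd}$. We take all the $x$ small. By
compactness there is $c>0$ such that, for every row $\varphi$, one of these
pairs satisfies
\[
\|\varphi\,\delta g(V^i,V^j;x)\|\ge c\|\varphi\| .
\]
There are $2^k$ sequences $u=(u_0,\dots,u_k)$ in $\{1,2,3\}$ with $u_0=1$ and
$u_l\ne u_{l-1}$. For each of them, choose successively pairs $(g_l,x_l)$ from
the lists for $(u_{l-1},u_l)$ so that
\[
\bigl\|\delta g_1(V^{u_0},V^{u_1};x_1)\cdots
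\delta g_k(V^{u_{k-1}},V^{u_k};x_k)\bigr\|\ge c^k .
\]
Put $g_u=g_1\cdots g_k$. Let $V_u$ be block bidiagonal, with diagonal
$V^{u_0},\dots,V^{u_k}$ and superdiagonal $x_1,\dots,x_k$. Each factor of
$g_v(V_u)$ is strictly block upper triangular, so the upper right corner of
$g_v(V_u)$ is a product of $k$ superdiagonal blocks. This corner is zero for
$v\ne u$, and has norm at least $c^k$ for $v=u$.

Since the $x_l$ are small, $\|V_u\|\le r'$, and Neumann series bound
$G^{\pm1}(V_u)$ independently of $u$ and $k$. Each $g_l$ is the $\nu$th
diagonal block of $G^{-1}\pi(n_1,\dots,n_m)G$ for one of finitely many
polynomials $\pi$. Take for $\pi_u$ the product of these polynomials. A pair of
leading singular vectors of the corner, transformed by $G^{\pm1}(V_u)$, gives
$\varphi_u$ and $\psi_u$. After normalization we obtain \eqref{eq:test}.

(b) In a finitely generated algebra, an ideal of finite codimension is finitely
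generated as a right ideal. A product of such ideals therefore has finite
codimension. As $I_1\cdots I_\ell=0$, some block $\cB$ is infinite dimensional.
By Lemma~\ref{lem:ideal}, some $e\in\cB$ has nonconstant trace on some
$\Omega_d$. So $e$ has a nonconstant holomorphic eigenvalue on an open set of
tuples of norm at most $r'$. Its values cover a closed disk, with center
$\lambda_0$ and radius $\varrho$, say.

Let $t\in\cR$ map to $e$, and put $\lambda_u=\lambda_0+\varrho\exp(2\pi iu/k)$.
Choose $V_u$ such that $t(V_u)$ has the eigenvalue $\lambda_u$, with unit
eigenvector $\psi_u$. Then \eqref{eq:test} holds with $\varphi_u=\psi_u^H$ and
\[
\pi_v=\frac1k\sum_{j=0}^{k-1}
\left(\frac{t-\lambda_0}{\lambda_v-\lambda_0}\right)^j ,
\]
where $t$ is written as a fixed polynomial in $n_1,\dots,n_m$.
\end{proof}

\section{Reduction to Stable Subspace Problems}

We now combine the two preceding sections. By \eqref{eq:hyp},
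equation~\eqref{eq:main} has a unique formal solution $X\in\cO^p$ with zero
constant term.

\begin{Theorem}\label{thm:tower}
If $\cR$ is tame, then on a sufficiently small ball $X$ is given by a tower of
height at most $D$. If $\cR$ is finite dimensional, then $X$ is rational.
\end{Theorem}

\begin{proof}
First we put $\cR$ in triangular form by a matrix that is invertible at the
base point. Let $I_1,\dots,I_\ell$ be as in the definition of tameness, and set
\[
\cU_0=0,\qquad \cU_\nu=\{v\in\cA^D:I_1\cdots I_\nu v=0\}.
\]
These right $\cA$-modules are $\cR$-invariant and increase to $\cU_\ell=\cA^D$,
and $I_\nu\cU_\nu\subset\cU_{\nu-1}$. The algebra $\cA$ is admissible in the
letters $z$. By the column form of Lemma~\ref{lem:free}, we can extend a basis
of each $\cU_{\nu-1}$ to one of $\cU_\nu$. This gives $G\in GL_D(\cA)$ such that
$G^{-1}\cR G$ is block upper triangular. There are at most $D$ nonempty
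diagonal blocks, and the $\nu$th is a quotient of $\cR/I_\nu$.

Now substitute $Z=(X,A)\in\cO^m$ for $z$, and work over
$\cO\otimes_{\cS_0}\cO$. Apply $\nabla$ to $F(X,A)=Q$. Since $\nabla A=0$ and
$\nabla Q=0$, the rules that gave \eqref{eq:ab} give
\[
\sum_i\alpha_i(Z)(\nabla X)\beta_i(Z)=0 .
\]
The substitution in Lemma~\ref{lem:lin}(a) is valid in any bimodule. Hence
$Y_i=(\nabla X)\beta_i(Z)$ satisfies $Y=\sum_jn_jYZ_j$, where we omit the
argument $Z$ of $n_j$. The column $G^{-1}Y$ satisfies the corresponding block
triangular system. We make its blocks vanish one at a time, from the last to
the first.

Suppose that the blocks after the $\nu$th vanish over the current admissible
algebra $\cS$. The $\nu$th block $\eta$ then satisfies
\[
\eta=\sum_j\bar n_j\,\eta\,Z_j ,
\]
where $\bar n_j$ is the $\nu$th diagonal block of $G^{-1}n_jG$. The algebra
generated by the $\bar n_j$ is spanned over some $\C[t]$ by elements
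$\omega_1=1,\omega_2,\dots,\omega_a$. Write
$\omega_i\bar n_j=\sum_lf_{il}^{(j)}(t)\,\omega_l$ with polynomials
$f^{(j)}_{il}$. Then $\zeta=\bb\omega_1\eta&\cdots&\omega_a\eta\eb$ satisfies
\[
\zeta=\sum_{i=0}^gt^i\zeta B_i,\qquad B_i\in\cO^{a\times a},\quad B_i(0)=0 .
\]
With $B_i'=B_i(I-B_0)^{-1}$, this becomes $\zeta=\sum_{i=1}^gt^i\zeta B_i'$. If
the block algebra is finite dimensional, we take $t=0$, and $\zeta=0$ already.
Otherwise we may assume that $g\geq1$, and we set
\[
\xi_i=\sum_{l=i}^gt^{\,l-i+1}\zeta B_l',\qquad i=1,\dots,g .
\]
Then $\xi_1=\zeta$ and $\xi_i=t(\xi_1B_i'+\xi_{i+1})$, with $\xi_{g+1}=0$. So
$\xi=\bb\xi_1&\cdots&\xi_g\eb$ satisfies $\xi=t\xi s$, where $s$ is a block
companion matrix with $s(0)^g=0$. Apply Theorem~\ref{thm:key} to
$\xi=t^g\xi s^g$. After one elementary extension, $\xi=0$ and hence $\eta=0$.
The extension is admissible by Lemma~\ref{lem:adm}, and all earlier relations
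remain valid over it.

After at most $D$ extensions, $\nabla X=Y_0=0$. By
Corollary~\ref{cor:flat}(b), every $X_i$ lies in the last algebra. If $\cR$ is
finite dimensional, no extension was used.

The resulting tower defines an analytic function on a ball whose radius is
independent of $n$, and its Taylor series is the formal solution. It therefore
satisfies \eqref{eq:main}, and equals the small solution by uniqueness.
\end{proof}

The lower bounds come from the test families.

\begin{Lemma}\label{lem:lower}
Let $r'$ be sufficiently small compared with $r$. If there is a test family of
size $N\le2^k$ and length $k$, then $\mathcal C(C^{-k})\ge\log_3N-C$.
\end{Lemma}

\begin{proof}
Put $V=\bigoplus_uV_u$, and stack the $\psi_u$ into a column $\psi$. Let $f_w$
be orthonormal rows, indexed by the words whose length is at most the largest
degree of the $\pi_u$. Define $W$ by $f_wW_j=r'f_{jw}$, or $0$ if $jw$ is too
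long. By \eqref{eq:neu},
\[
Y:=\cH^{-1}(\psi f_\emptyset)=\sum_w(r')^{|w|}\,
w\bigl(n_1(V),\dots,n_m(V)\bigr)\,\psi f_w .
\]
Let $\Phi$ have the rows $\varphi_u$, each placed in the coordinates of $V_u$.
Let $\Psi$ have the columns $\sum_w\pi_{v,w}(r')^{-|w|}f_w^H$, where
$\pi_{v,w}$ are the coefficients of $\pi_v$. By \eqref{eq:test},
$\Phi Y\Psi=I_N$. Since $\|\Phi\|=1$ and $\|\Psi\|\le C^k$, the $N$th singular
value of $Y$ satisfies
\begin{equation}\label{eq:sv}
\sigma_N(Y)\ge C^{-k}.
\end{equation}

Put $E=Y_0$, so that $\|E\|\le C\sqrt N$. By Lemma~\ref{lem:lin}(b), the matrix
$L_{V,W}(E)$ has bounded rank, and $Y$ differs from the column
$(E\beta_i(W))_i$ by a matrix of bounded rank. Choose $\tau\ge C^{-k}$ with
$\|\tau E\|\le r'$, and set
\[
(X,A)=\bb V&(\tau E,0)\\0&W\eb,\qquad Q=F(X,A).
\]
For small $r'$, the input $(A,Q)$ has norm at most $r$, and $X$ is its small
solution.

Let $\Delta=\diag(I,0)$ in this partition. Let $S$ be the sum of the ranks of
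$\Delta K-K\Delta$ over the inputs $K$ and the results $K$ of all products and
inversions performed so far. Initially $S\le C$, by \eqref{eq:L}. For a linear
combination of these matrices and $I$, the commutator has rank at most $S$. For
an inverse of such a combination it has rank at most $S$, and for a product of
two of them at most $2S$. Thus each operation at most triples $S$.

After $j$ operations, the upper right blocks of the output have rank at most
$C3^j$. If the error is at most $\eps$, then $Y$ lies within $C\eps/\tau$ of a
matrix of rank at most $C3^j$. For $\eps\le C^{-k}$ with a large enough $C$,
\eqref{eq:sv} forces $C3^j\ge N$.
\end{proof}

\begin{Remark}
This proof uses one input for each $k$. It remains valid if the scalars of the
program depend on the input in any way, and if transposition and conjugate
transposition are allowed as further operations. The order of the matrices in
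this input grows with $k$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\cR$ is finite dimensional, Lemma~\ref{lem:lin}(c) and
Theorem~\ref{thm:tower} give (i).

Suppose that $\cR$ is tame and infinite dimensional. Each $\cR/I_\nu$ satisfies
a polynomial identity, and the product of these identities holds in $\cR$. A
finitely generated algebra with a polynomial identity has polynomially bounded
growth \cite[Chapter 10]{KL}. So $\gamma$ is unbounded and polynomially
bounded. Theorem~\ref{thm:tower} and Lemma~\ref{lem:cost} give the tower and
the upper bound. Theorem~\ref{thm:alt}(b) and Lemma~\ref{lem:lower} give
$\mathcal C(C^{-k})\ge\log_3k-C$. This proves (ii).

Finally, suppose that $\cR$ is not tame. The elements $\pi_u(n_1,\dots,n_m)$ in
Theorem~\ref{thm:alt}(a) are linearly independent by \eqref{eq:test}. So
$\dim\cR_{Ck}\ge2^k$, and $\gamma$ grows exponentially. Lemma~\ref{lem:lower}
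gives $\mathcal C(C^{-k})\ge k\log_32-C$, which the contraction matches up to a
constant factor. By Lemma~\ref{lem:cost}, no tower exists. This proves (iii).
\end{proof}

\section{Application to Some Matrix Equations}

Our first application explains why Newton's method leads to Sylvester equations
for so many of the equations solved by doubling.

\begin{Corollary}\label{cor:sylv}
Assume \eqref{eq:hyp} with $p=1$. Suppose that the linearization has two terms,
\[
L_{V,W}(E)=t_1(V)Es_1(W)+t_2(V)Es_2(W),\qquad t_i,s_i\in\cA .
\]
Then, near the base point, $X$ is obtained from rational operations and at most
one stable subspace step.
\end{Corollary}

\begin{proof}
After a constant change of basis in the two terms, we may assume that
$s_2(0)=0$. Then $t_1(0)s_1(0)=J\ne0$, and
$\nabla X=-t_1^{-1}t_2(\nabla X)s_2s_1^{-1}$. Apply Theorem~\ref{thm:key} and
Corollary~\ref{cor:flat}(b).
\end{proof}

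The growth function is often easy to compute.

\begin{Corollary}\label{cor:mob}
Let $f$ be a nonconstant scalar rational function with no pole at $x_0$.
Consider
\[
X-Af(X)B=Q
\]
for independent matrices $A,B$ near $0$ and $Q$ near $x_0I$. If $f$ is a
M\"obius function, then $\mathcal C(\eps)=\Theta(\log\log(1/\eps))$. Otherwise
$\mathcal C(\eps)=\Theta(\log(1/\eps))$, and no tower solves the equation.
\end{Corollary}

\begin{proof}
After a shift, $x_0=0$. By Kronecker's theorem on Hankel matrices,
\[
\frac{f(x)-f(x')}{x-x'}=\sum_{i=1}^{g}\phi_i(x)\chi_i(x'),\qquad g=\deg f,
\]
where both families are linearly independent. Choose the basis so that, for
some exponents $e_1,\dots,e_g$, the coefficient of $x^{e_j}$ in $\chi_i$ is
$\delta_{ij}$. With primes denoting the entries of $W$,
\[
L_{V,W}^{-1}(\Gamma)=\sum_{l\geq 0}\ \sum_{i_1,\dots,i_l}
A\phi_{i_1}(X)\cdots A\phi_{i_l}(X)\,\Gamma\,
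\chi_{i_l}(X')B'\cdots\chi_{i_1}(X')B'.
\]
The coefficient of $(X')^{e_{i_l}}B'\cdots(X')^{e_{i_1}}B'$ is
$A\phi_{i_1}(X)\cdots A\phi_{i_l}(X)$, and these $g^l$ series are linearly
independent. So $\gamma$ grows exponentially if $g\ge2$. If $g=1$, every $c_w$
is a multiple of $(A\phi_1(X))^l$ with $l\le|w|$, and $\gamma$ grows linearly.
\end{proof}

Thus, in this model, $X+AX^{-1}B=Q$ can be accelerated and $X+AX^{-2}B=Q$
cannot. For the multiterm Stein equation $X-\sum_{i=1}^gA_iXB_i=Q$, we have
$\gamma(k)=1+g+\dots+g^k$. A tower exists exactly when $g\le1$. For $g\ge2$,
the plain fixed-point iteration is optimal up to a constant factor.

\begin{Remark}
The proof of Theorem~\ref{thm:main} also shows that a tower exists exactly when
$\cR$ satisfies a polynomial identity. This holds, for example, whenever the
entries of all the $\alpha_i$ in \eqref{eq:ab} commute, as they do for the
matrix $p$th root near the identity.
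\end{Remark}

\section{Concluding remarks}

Near a nondegenerate scalar solution, stable subspace computations account for
every acceleration of \eqref{eq:main} that is uniform in the order of the
matrices. If any method needs $o(\log(1/\eps))$ operations, the solution is
given by a finite tower. The AB-algorithm then attains the optimal number of
products and inversions up to a constant factor, and there are no intermediate
rates.

The result is local, and it concerns exact arithmetic. We have not studied the
numerical stability of the towers, their least height, or the least size of
their pencils. We have also assumed that the coefficients and right-hand sides
are independent. A tower remains valid when they are specialized, for instance
by $B=A^H$ with $A^H$ supplied as an input, but the lower bounds do not
automatically survive such a restriction. We do not know whether the same three
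cases exhaust all nondegenerate systems $F(X,A)=0$ without a free right-hand
side. Section~2 applies to such systems unchanged, so what is missing is an
analogue of Theorem~\ref{thm:alt}.

\begin{thebibliography}{99}

\bibitem{Amitsur} S.~A. Amitsur, Rational identities and applications to algebra
and geometry, \emph{J. Algebra} 3 (1966), 304--359.

\bibitem{BR} J.~Berstel and C.~Reutenauer, \emph{Noncommutative Rational Series
with Applications}, Cambridge University Press, 2011.

\bibitem{BIM} D.~A. Bini, B.~Iannazzo and B.~Meini, \emph{Numerical Solution of
Algebraic Riccati Equations}, SIAM, 2012.

\bibitem{Cohn} P.~M. Cohn, \emph{Free Ideal Rings and Localization in General
Rings}, Cambridge University Press, 2006.

\bibitem{DM} P.~Doyle and C.~McMullen, Solving the quintic by iteration,
\emph{Acta Math.} 163 (1989), 151--180.

\bibitem{Flanders} H.~Flanders, On spaces of linear transformations with bounded
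rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{GL} Z.-C. Guo and X.~Liang, Stochastic algebraic Riccati equations are
almost as easy as deterministic ones theoretically, arXiv:2207.11220.

\bibitem{HLL} T.-M. Huang, R.-C. Li and W.-W. Lin, \emph{Structure-Preserving
Doubling Algorithms for Nonlinear Matrix Equations}, SIAM, 2018.

\bibitem{KVV} D.~S. Kaliuzhnyi-Verbovetskyi and V.~Vinnikov, Noncommutative
rational functions, their difference-differential calculus and realizations,
\emph{Multidimens. Syst. Signal Process.} 23 (2012), 49--77.

\bibitem{KL} G.~R. Krause and T.~H. Lenagan, \emph{Growth of Algebras and
Gelfand--Kirillov Dimension}, revised edition, AMS, 2000.

\bibitem{LC16} M.~M. Lin and C.-Y. Chiang, An iterative method for solving the
stable subspace of a matrix pencil and its application, arXiv:1609.00581.

\bibitem{LC18} M.~M. Lin and C.-Y. Chiang, On the semigroup property for some
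structured iterations, arXiv:1811.00758.

\bibitem{LLXLL} C.~Liu, T.~Li, J.~Xue, R.-C. Li and W.-W. Lin, A unifying
framework for doubling algorithms, arXiv:2602.07250.

\bibitem{Nisan} N.~Nisan, Lower bounds for non-commutative computation,
\emph{Proc. 23rd ACM Symposium on Theory of Computing} (1991), 410--418.

\bibitem{Poloni} F.~Poloni, Iterative and doubling algorithms for Riccati-type
matrix equations: a comparative introduction, arXiv:2005.08903.

\bibitem{Raz} R.~Raz, Polynomial lower bounds for arithmetic circuits over
non-commutative rings, arXiv:2604.22006.

\bibitem{Roberts} J.~D. Roberts, Linear model reduction and solution of the
algebraic Riccati equation by use of the sign function, \emph{Internat. J.
Control} 32 (1980), 677--687.

\bibitem{SW} P.~Shastri and S.~V. Willumsgaard, A quadratic lower bound for
noncommutative circuits, arXiv:2604.20575.

\bibitem{SmW} L.~W. Small and R.~B. Warfield, Jr., Prime affine algebras of
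Gelfand--Kirillov dimension one, \emph{J. Algebra} 91 (1984), 386--389.

\bibitem{Sweedler} M.~Sweedler, The predual theorem to the Jacobson--Bourbaki
theorem, \emph{Trans. Amer. Math. Soc.} 213 (1975), 391--406.

\end{thebibliography}

\end{document}
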